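# A Lindström Theorem for the Uniform One-Dimensional Guarded Fragment with Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal{UGC}_1$ be the uniform one-dimensional guarded fragment $\mathcal{UGF}_1$ extended with quantifiers that count tuples. We show that it has Craig interpolation and that its satisfiability and finite satisfiability problems are NExpTime-complete. Our main result is a converse. Let $\mathcal L$ be a set of relational first-order formulas with at most one free variable which contains $\mathcal{UGF}_1$, can express unary keys, and is closed under Boolean operations, quantification, renaming and relativisation. If $\mathcal L$ has interpolation, then it expresses all of $\mathcal{UGC}_1$. If it is also decidable, then each of its formulas is equivalent to a Boolean combination of $\mathcal{UGC}_1$-formulas and sentences of $\mathcal L$, so the two logics define the same sets in every structure. The sentences cannot be omitted. We also show that a local guarded formula can be added to $\mathcal{UGF}_1$ with keys without losing decidability exactly when it is already expressible in $\mathcal{UGF}_1$.

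## 1 Introduction

Andréka, van Benthem and Németi [2] introduced the guarded fragment $\mathcal{GF}$ of first-order logic $\mathcal{FO}$ in order to carry the good behaviour of modal logic over to relations of any arity. This largely succeeds: $\mathcal{GF}$ is decidable and has the finite model property [13]. Two things are lost, however. Modal logic stays decidable when counting is added, whereas $\mathcal{GF}$ becomes undecidable once relations can be declared functional [13]. Modal logic also has the Craig interpolation property (CIP), meaning that every valid entailment factors through a formula in the common vocabulary, whereas $\mathcal{GF}$ does not [15].

Interpolation can be recovered in a larger logic, the guarded negation fragment [3], or in smaller ones, such as the two-variable guarded fragment [15] and the guarded ordered logics [4]. Jaakkola [17] found a polyadic logic of the second kind by imposing on $\mathcal{GF}$ two restrictions due to Hella and Kuusisto [14]. *One-dimensionality* says that a block of quantifiers leaves at most one variable free. *Uniformity* says, roughly, that polyadic atoms may be combined only when they have the same variables. He proved that the resulting logic $\mathcal{UGF}_1$ has CIP.

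Thus guardedness, uniformity and one-dimensionality are together sufficient for decidability and interpolation. We show that, as far as definable sets are concerned, they are also necessary for any well-behaved extension of $\mathcal{UGF}_1$ that can count. Very little counting is needed. It is enough to have *keys*, that is, statements that the first entry of a tuple in a relation determines the others.

We first show that $\mathcal{UGC}_1$, the extension of $\mathcal{UGF}_1$ with tuple counting, has CIP and is NExpTime-complete (Theorems 1 and 3). For the converse, call a set of first-order formulas with at most one free variable a *regular fragment* if it contains $\mathcal{UGF}_1$ and is closed under Boolean operations, quantification, renaming and relativisation. CIP is understood for these formulas, not only for sentences.

- Every regular fragment with keys and CIP expresses all of $\mathcal{UGC}_1$ (Theorem 2).
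- If such a fragment has a decidable satisfiability or finite satisfiability problem, then in every structure it defines exactly the same sets as $\mathcal{UGC}_1$. It also has the same local formulas, and a tree model property (Theorem 4).

Such a fragment can still have additional sentences (Proposition 2), so the form of the second statement is unavoidable. Finally we characterise Jaakkola's logic itself: its local formulas are, up to equivalence, exactly the local guarded formulas that can be added to $\mathcal{UGF}_1$ with keys without losing decidability (Theorem 5). In particular, keys make the uniform guarded fragment of [17] undecidable.

The closest earlier results are of three kinds. Van Benthem, ten Cate and Väänänen [5] prove Lindström theorems for graded modal logic and the binary guarded fragment. These assume invariance under unravelling or bisimulation. We derive tree-likeness from decidability and CIP, which gives a converse, in this setting, to Vardi's explanation of decidability by tree models [21].

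Ten Cate [8] and ten Cate and Comer [9] determine the least extensions with CIP of particular logics, and show for example that no natural decidable extension of two-variable logic has CIP. They start from a concrete syntax, whereas we must handle an arbitrary first-order formula. Lemma 13 adapts their idea of using an interpolant to eliminate a predicate that marks an element.

Amarilli and Benedikt [1] combine guarded two-variable counting logic with existential rules. They prove undecidability for several classes of rules and restore decidability by restricting Berge cycles, which are also the cycles that matter here.

Tuple counting itself is not new. It occurs in the description logic $\mathcal{DLR}$ [7] and in the polyadic modal logics of Iso-Tuisku and Kuusisto [16], who list systems very close to $\mathcal{UGC}_1$. It should be distinguished from nested unary counting quantifiers, which make the unguarded uniform one-dimensional fragment undecidable [19].

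Section 2 contains definitions and Section 3 develops bisimulations. Sections 4 and 5 treat interpolation and complexity. Section 6 shows that enforcing any cycle leads to undecidability, and Section 7 proves the maximality results. Section 8 lists open questions.

## 2 Preliminaries

### 2.1 Notation

Vocabularies are finite and relational, with no nullary symbols. Equality is always available. Structures $\mathfrak A,\mathfrak B$ have domains $A,B$, and we sometimes identify a tuple with the set of its entries. For a set $X$ of variables, an *$X$-atom* is a relational atom whose set of variables is exactly $X$. For a finite set $\Phi$ of formulas, a *$\Phi$-type* is a conjunction containing, for each member of $\Phi$, either that member or its negation.

### 2.2 Tables, edges and cycles

The *1-type* of an element is the set of $\{x\}$-atoms it satisfies. The *table* of a tuple of distinct elements $a_1,\dots,a_k$ consists of their 1-types and the $\{x_1,\dots,x_k\}$-atoms that the tuple satisfies.

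An *edge* of a structure is a set of at least two elements which is exactly the set of entries of a tuple in one of the relations. A *matching* is a bijection between two edges that preserves tables. In [17] these are the live sets of size at least two and the uniform partial isomorphisms between them. We write $\sigma$-edge, $\sigma$-table and so on when only the symbols of $\sigma$ are considered.

The *incidence graph* of a structure has the elements and the edges as nodes, and joins each edge to its members. Two distinct edges with two common elements already give a cycle in this graph. The *distance* between elements is half their distance in the incidence graph.

The *$r$-ball* around $a$ is the subgraph induced by the nodes within $2r$ steps of $a$. It contains all members of each of its edges. We call $a$ *$r$-acyclic* if its $r$-ball has no cycle. This is a first-order property, since an $r$-ball with a cycle has one of length at most $4r+1$.

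**Definition 1.** A formula $\varphi(x)$ *forces a cycle* if, for some $r$, it is false at every $r$-acyclic element of every structure.

This does not depend on the ambient vocabulary, since deleting relations and adding empty ones both preserve $r$-acyclicity.

The *$\ell$-neighbourhood* of $a$ is the substructure on the elements at distance at most $\ell$ from $a$, with $a$ distinguished. A formula $\varphi(x)$ is *local* if, for some $\ell$, its truth at an element depends only on the isomorphism type of that element's $\ell$-neighbourhood. By Gaifman's theorem [12], every first-order formula $\varphi(x)$ is equivalent to a Boolean combination of local formulas and sentences.

### 2.3 Syntax of $\mathcal{UGC}_1$

**Definition 2.** The formulas of $\mathcal{UGC}_1$ have at most one free variable and are generated as follows.

1. The atoms $x=x$ and $R(x,\dots,x)$ are formulas. So are Boolean combinations of formulas that have at most one free variable in total.
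2. If $\varphi(x)$ is a formula, so is $\exists x\,\varphi$.
3. Let $x,y_1,\dots,y_k$ be distinct variables, $k\ge1$, and let $X$ be the set of these variables. Let $\alpha$ be an $X$-atom. Let $\psi$ be a Boolean combination of $X$-atoms, equalities over $X$, and formulas whose free variable, if any, is in $X$. Then $\exists^{\ge n}\bar y\,(\alpha\wedge\psi)$ is a formula for every $n\ge1$.

The last formula says that at least $n$ *tuples* $\bar y$ satisfy $\alpha\wedge\psi$. Numbers are written in binary.

Allowing only $n=1$ gives, up to trivial rewriting, the formulas of Jaakkola's logic with at most one free variable. We write $\mathcal{UGF}_1$ for this set. A formula built without rule 2 is *connected*. Connected formulas are local. A *key* is a sentence $\forall x\,\neg\exists^{\ge2}\bar y\,R(x,\bar y)$, where $R$ has arity at least two.

### 2.4 Fragments and interpolation

**Definition 3.** A *fragment* is a set $\mathcal L$ of first-order formulas with at most the free variable $x$ which contains all such formulas of $\mathcal{UGF}_1$ and is closed under $\neg$, $\wedge$, $\exists x$ and injective renaming of relation symbols. It *expresses* a formula if it contains an equivalent formula with no additional symbols. Furthermore:

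- $\mathcal L$ is *regular* if it expresses the relativisation $\varphi^U$ of each of its sentences $\varphi$ to a fresh unary symbol $U$.
- $\mathcal L$ *has keys* if it expresses every key.
- $\mathcal L$ *has CIP* if, whenever $\varphi(x)\models\psi(x)$ with $\varphi,\psi\in\mathcal L$, there is $\chi(x)\in\mathcal L$ such that $\varphi\models\chi\models\psi$ and every relation symbol of $\chi$ occurs in both $\varphi$ and $\psi$.

Closure under Boolean operations, renaming and relativisation is also assumed in [5]. The logic $\mathcal{UGC}_1$ is a regular fragment with keys.

## 3 Bisimulation for $\mathcal{UGC}_1$

We first observe that counting tuples lets us count edges.

**Lemma 1.** Fix a vocabulary. For each possible edge size $k$, let $\lambda_k(x,y_2,\dots,y_k)$ be a formula of the kind allowed as $\psi$ in rule 3. Then $\mathcal{UGC}_1$ can say that $x$ lies in at least $n$ edges $X$ having an enumeration that starts with $x$ and satisfies $\lambda_{|X|}$. The formula is connected if the $\mathcal{UGC}_1$-formulas occurring in the $\lambda_k$ are.

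*Proof.* Fix $k$. Let $\mu$ say that $x,y_2,\dots,y_k$ are distinct, form an edge, and satisfy $\lambda_k$ after some permutation of the $y_i$. Each relevant edge of size $k$ gives exactly $(k-1)!$ tuples satisfying $\mu$. Split $\mu$ into mutually exclusive cases according to the first $\{x,y_2,\dots,y_k\}$-atom, in a fixed list, that holds. Each case has the form $\alpha\wedge\psi$ required by rule 3. A finite lower bound on a finite sum is a positive Boolean combination of lower bounds on the summands. Apply this to the cases, and then to the sizes $k$. ∎

**Definition 4.** A map $f:\mathfrak U\to\mathfrak A$ is an *immersion* if it preserves 1-types, restricts to a matching on every edge, and maps distinct edges through a common element to distinct edges. It is *full* if, for every $u$, each edge through $f(u)$ is the image of an edge through $u$. A *covering* is a surjective full immersion.

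**Lemma 2.** If $f:\mathfrak U\to\mathfrak A$ is a covering, then $u$ and $f(u)$ satisfy the same formulas of $\mathcal{UGC}_1$.

*Proof.* We use induction. Surjectivity handles rule 2. In rule 3, the guard ensures that every tuple $\bar b$ counted at $u$, other than $(u,\dots,u)$, spans an edge together with $u$. Whether $\bar b$ is counted depends only on the table of this edge, the positions of $u,\bar b$ in it, and the values of smaller formulas at its members. So $f$ induces a bijection between the tuples counted at $u$ and those counted at $f(u)$. ∎

A *saturated pair* is a pair $(\mathfrak A,\mathfrak B)$ of countable structures which, viewed as one two-sorted structure, is recursively saturated. This means that it realises every finitely satisfiable computable set of formulas with finitely many variables and parameters. Every pair of structures, possibly with distinguished elements, is elementarily equivalent to a saturated pair [10, Section 2.4].

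Fix a saturated pair and a vocabulary $\rho$ common to both structures. Let $Z\subseteq A\times B$ relate the elements that satisfy the same connected $\rho$-formulas. For $(a,b)\in Z$, a *partial pairing at $(a,b)$* is a set of $\rho$-matchings $p\subseteq Z$ with $p(a)=b$, having pairwise distinct domains and pairwise distinct ranges. It is a *pairing* if it uses all $\rho$-edges through $a$ and all $\rho$-edges through $b$. The next lemma says that $Z$ is a bisimulation that respects counting.

**Lemma 3.** Every finite partial pairing extends to a pairing.

*Proof.* Say that two edges with distinguished members are of the same *kind* if some matching between them respects the distinguished members and all connected $\rho$-formulas. It suffices to show that $a$ and $b$ lie in equally many edges of each kind.

Suppose $(a,\bar a_1),\dots,(a,\bar a_n)$ are corresponding enumerations of $n$ distinct edges of one kind. Let $\Phi$ be a finite set of connected formulas. By Lemma 1 there are $n$ distinct edges $(b,\bar b_i)$ with the same table which agree with the $(a,\bar a_i)$ on $\Phi$, entry by entry. Saturation gives $n$ such edges for all $\Phi$ at once. The converse is symmetric, and both structures are countable, so the numbers agree. ∎

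We need two facts about acyclic elements.

**Lemma 4.** For every local first-order formula $\chi(x)$ there are a number $r$ and a connected formula $\theta(x)$ over the same vocabulary such that $\chi\leftrightarrow\theta$ holds at every $r$-acyclic element.

*Proof.* Let $\chi$ depend on $\ell$-neighbourhoods and put $r=\ell+1$. We claim that for some finite set $\Phi$ of connected formulas, the $\Phi$-type of an $r$-acyclic element determines the value of $\chi$. Then $\theta$ can be taken to be a disjunction of $\Phi$-types.

If the claim fails, compactness gives a saturated pair with $r$-acyclic elements $a,b$ such that $(a,b)\in Z$ but $a$ and $b$ disagree on $\chi$. Their $r$-balls are rooted trees. Choose a pairing at $(a,b)$. At each pair of elements so matched, use Lemma 3 to extend the matching of their parent edges to a pairing. Continuing to depth $\ell$ gives an isomorphism of the $\ell$-balls that preserves 1-types and tables.

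The $\ell$-neighbourhoods have no further edges, since an edge with two members at distance $\ell$ and none closer would close a cycle in the $r$-ball. So the neighbourhoods are isomorphic, a contradiction. ∎

**Lemma 5.** For every $\sigma$ and $r$ there is a formula $\mathrm{tree}^\sigma_r(x)$ of $\mathcal{UGC}_1$, with additional unary symbols, such that an element of a $\sigma$-structure is $r$-acyclic if and only if it satisfies $\mathrm{tree}^\sigma_r$ in some expansion.

*Proof.* Take new symbols $D_0,\dots,D_r$. By Lemma 1 we can say the following.

- $D_0(x)$ holds, and the $D_i$ are pairwise disjoint.
- Every edge meeting $D_0\cup\dots\cup D_{r-1}$ has, for some $i<r$, one member in $D_i$ and all others in $D_{i+1}$.
- For $i<r$, every element of $D_{i+1}$ lies in at most one edge meeting $D_i$.

If $a$ is $r$-acyclic, let $D_i$ consist of the elements at distance $i$ from $a$.

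Conversely, suppose the conditions hold at $a$. By induction, an element at distance $j\le r$ from $a$ lies in some $D_i$ with $i\le j$. So the second condition applies to every edge of the $r$-ball. Give the elements of $D_i$ level $2i$, and the edges between $D_i$ and $D_{i+1}$ level $2i+1$. Adjacent nodes of the ball differ in level by one, and each node has at most one lower neighbour. A highest node on a cycle would have two. ∎

## 4 $\mathcal{UGC}_1$ has CIP

As in [15, 17], we amalgamate bisimilar structures. The product used there changes the number of edges through an element, so we build the amalgam by unravelling instead.

Let $(\mathfrak A,\mathfrak B)$ be a saturated pair over vocabularies $\sigma$ and $\tau$. Define $Z$ with respect to $\rho=\sigma\cap\tau$, and assume that it has domain $A$ and range $B$. A *partial amalgam* is a $(\sigma\cup\tau)$-structure $\mathfrak U$ with a $\sigma$-immersion $f$ into $\mathfrak A$ and a $\tau$-immersion $g$ into $\mathfrak B$, such that the *label* $(f(u),g(u))$ of every element lies in $Z$.

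**Lemma 6.** There is a partial amalgam in which $f$ and $g$ are coverings and which contains a copy of every finite partial amalgam.

*Proof.* Let $u$ be an element of a partial amalgam that lies in finitely many edges. On each $\rho$-edge through $u$, the maps $f$ and $g$ induce a $\rho$-matching from its image in $\mathfrak A$ to its image in $\mathfrak B$. These matchings form a partial pairing at the label of $u$. Extend it to a pairing by Lemma 3. Now attach the following edges to $u$, with all their other members fresh.

- For each new matching $p:X\to Y$, attach an edge whose members have the labels $(c,p(c))$, $c\in X$. Give it the $\sigma$-table of $X$ and the $\tau$-table of $Y$. These agree on $\rho$.
- Let $X$ be a $\sigma$-edge through $f(u)$ which is not a $\rho$-edge and is not yet the image of a $\sigma$-edge through $u$. Attach a copy of $X$ with its $\sigma$-table, and do not make it a $\tau$-edge. Label the copy of each $c\ne f(u)$ by any pair $(c,d)\in Z$.
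- Treat the $\tau$-edges through $g(u)$ symmetrically.

Each new element receives the 1-types of both components of its label. These agree on $\rho$ too. The result is a partial amalgam in which both maps are full at $u$. No other old element lies in a new edge, and each new element lies in exactly one edge.

Doing this at all elements, for $\omega$ rounds, extends any finite partial amalgam to one with full maps. Take the disjoint union of these extensions over all finite partial amalgams, up to isomorphism. Both maps are surjective, because each pair in $Z$ gives a one-element partial amalgam. ∎

**Theorem 1.** $\mathcal{UGC}_1$ has CIP.

*Proof.* Suppose $\varphi(x)$ and $\psi(x)$, with vocabularies $\sigma$ and $\tau$, have no interpolant. The $\rho$-formulas are closed under Boolean operations, so the usual compactness argument gives $\mathfrak A\models\varphi(a)$ and $\mathfrak B\models\neg\psi(b)$ with $a$ and $b$ satisfying the same $\rho$-formulas of $\mathcal{UGC}_1$. We may assume that the pair is saturated.

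The structures agree on $\exists x\,\theta$ for all connected $\rho$-formulas $\theta$. By saturation, $Z$ therefore has domain $A$ and range $B$. The amalgam of Lemma 6 has an element labelled $(a,b)$, and by Lemma 2 this element satisfies $\varphi\wedge\neg\psi$. Hence $\varphi\not\models\psi$. ∎

Next we show that keys and interpolation already give all of tuple counting.

**Lemma 7.** From $\theta(x)\in\mathcal{UGC}_1$ one can compute a conjunction $\Delta$ of keys and $\mathcal{UGF}_1$-sentences, with fresh symbols including a unary $P$, such that every structure for $\theta$ expands to a model of $\Delta$, and $\Delta\models\forall x\,(P(x)\leftrightarrow\theta(x))$.

*Proof.* We name subformulas from the inside out. It is therefore enough to treat $\theta=\exists^{\ge n}\bar y\,\gamma(x,\bar y)$ with $\gamma$ quantifier-free. Take fresh relations $S_1,\dots,S_n$, each with a key, and let $\Delta$ also say the following.

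- The $S_i$ are pairwise disjoint and contained in $\gamma$.
- Every $x\in P$ begins a tuple in each $S_i$.
- If $x\notin P$, then every tuple $(x,\bar y)$ satisfying $\gamma$ lies in one of $S_1,\dots,S_{n-1}$.

These statements belong to $\mathcal{UGF}_1$ and have the required effect. ∎

**Theorem 2.** Every fragment with keys and CIP expresses every formula of $\mathcal{UGC}_1$.

*Proof.* Given $\theta$, take two copies $\Delta,\Delta'$ of the sentence from Lemma 7 with disjoint fresh symbols. Then $\Delta\wedge P(x)\models\Delta'\to P'(x)$, and every interpolant is equivalent to $\theta$. ∎

## 5 Complexity of $\mathcal{UGC}_1$

We use stars and linear systems, as Pratt-Hartmann does for two variables [20]. The additional difficulty is that there are doubly exponentially many tables.

### 5.1 Normal form and witnesses

Working from the inside out, name the counting subformulas of a sentence and guess the truth values of its closed subformulas. In nondeterministic polynomial time this produces a sentence
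$$\varphi=\forall x\,\xi_0\ \wedge\ \bigwedge_{i\in I}\exists x\,\xi_i\ \wedge\ \bigwedge_{j\in J}\forall x\,\big(P_j(x)\leftrightarrow\exists^{\ge n_j}\bar y\,\gamma_j(x,\bar y)\big)$$
with all $\xi_i$ and $\gamma_j$ quantifier-free. The input has a model on a given domain if and only if some output does. Fix such a $\varphi$, of length $s$, and put $N=\sum_j n_j$.

Let $T$ be the table of an edge $(a_1,\dots,a_k)$. Let $c_j(T,i)$ be the number of tuples $\bar b$ that satisfy $\gamma_j(a_i,\bar b)$ and span this edge together with $a_i$. It is at most $s^s$ and can be computed from $T$ in exponential time. The *profile* of $T$ is the list of its 1-types and of these numbers. There are only exponentially many profiles.

Let $\Pi$ be a nonempty set of 1-types which all satisfy $\xi_0$ and which include one satisfying each $\xi_i$. Let $\mathcal T$ be a set of tables of edges, with 1-types in $\Pi$ and with pairwise distinct profiles. Both sets have exponential size.

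A *port* is a pair $q=(T,i)$ consisting of $T\in\mathcal T$ and a position $i$ in $T$. Its 1-type is the $i$-th 1-type of $T$. A *star* is a 1-type $\pi\in\Pi$ together with a multiset $S$ of ports of that 1-type, such that for all $j$
$$P_j(x)\in\pi\iff\varepsilon_j+\sum_{q\in S}c_j(q)\ge n_j .$$
Here $\varepsilon_j$ is $1$ if $\pi$ satisfies $\gamma_j(x,\dots,x)$, and $0$ otherwise.

A *witness* consists of a family $V$ of stars in which all of $\Pi$ occurs, a family of copies of tables from $\mathcal T$, and a bijection attaching the ports of these copies to the occurrences of the same ports in the stars.

**Lemma 8.** The sentence $\varphi$ has a (finite) model if and only if there is a (finite) witness for some $\Pi$ and $\mathcal T$.

*Proof.* Given a model, fix an enumeration of each edge and choose one table for each profile that occurs. Elements then give stars and edges give copies of tables.

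Conversely, given a witness, let $G$ be the vector space over $\mathbb Z_3$ with a basis vector $g_{e,i}$ for each port $i$ of each copy $e$. Take the domain $V\times G$, and give $(v,g)$ the 1-type of $v$. If the ports of $e$ are attached to $v_1,\dots,v_k$, then for each $g\in G$ put the table of $e$ on
$$\big((v_1,g+g_{e,1}),\dots,(v_k,g+g_{e,k})\big).$$
Create no other edges. The entries of this tuple are distinct. The difference between the second coordinates of any two entries determines $e$ and their positions, and hence $g$. So no set receives two tables. The edges through $(v,g)$ correspond exactly to the ports of $v$, and therefore $\varphi$ holds. ∎

### 5.2 The decision procedure

**Theorem 3.** The satisfiability and finite satisfiability problems of $\mathcal{UGC}_1$ are NExpTime-complete.

*Proof.* Hardness holds already for $\mathcal{UGF}_1$ [18], which has the finite model property. For the upper bounds, guess $\varphi$, $\Pi$ and $\mathcal T$.

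Call a star *small* if it has at most $N+1$ ports. Call a port $q$ of 1-type $\pi$ *free* if $c_j(q)=0$ whenever $P_j(x)\notin\pi$. Adding free ports of the right 1-type to a star gives a star.

Conversely, any star can be made small by deleting only free ports, while keeping any one prescribed port. Indeed, it has at most $\sum_{P_j(x)\notin\pi}n_j$ ports that are not free, and each lower bound $n_j$ is met by at most $n_j$ ports.

Hence a witness exists if and only if each port and each $\pi\in\Pi$ occurs in a small star. For the "if" direction, take countably infinitely many copies of each of these stars and of each table. The stars can be guessed and checked in exponential time.

For finite witnesses, take nonnegative unknowns $u_S$ for the small stars and $w_T$ for $T\in\mathcal T$. Write $S(q)$ for the multiplicity of $q$ in $S$. Require, for each port $q=(T,i)$ and each $\pi\in\Pi$,
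$$\sum_S S(q)\,u_S\le w_T\quad\text{(with equality unless $q$ is free)},\qquad\sum_{S\text{ of 1-type }\pi}u_S\ge1 .$$
A finite witness gives a solution by making its stars small. A rational solution scales to an integer one, which gives a finite witness once the missing free ports are added to stars of the right 1-type.

There are exponentially many constraints. By Carathéodory's theorem, a solvable system has a solution with only exponentially many nonzero unknowns. We guess these unknowns and solve the resulting linear program. ∎

## 6 Enforcing a cycle

In this section $\mathcal L$ is a fragment that expresses all of $\mathcal{UGC}_1$. We show that if $\mathcal L$ can produce copies of a single cyclic shape, then it can produce grids.

### 6.1 Enforced hypergraphs

*Hypergraphs* are finite and connected, have at least one edge, and have only edges of size at least two. A hypergraph is *cyclic* if its incidence graph has a cycle.

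Given a hypergraph $H$, fix an enumeration of each edge. Let $\sigma_H$ contain a unary symbol $P_v$ for each vertex and an $|e|$-ary symbol $R_e$ for each edge. We view $H$ as a $\sigma_H$-structure in which $P_v$ holds only of $v$, and $R_e$ only of the enumeration of $e$. An *$H$-sum* is a disjoint union of copies of $H$ and of *blank* points, which occur in no relation.

**Definition 5.** $\mathcal L$ *enforces* $H$ if it has a sentence $\eta$, possibly with auxiliary symbols outside $\sigma_H$, such that:

- **(E1)** the $\sigma_H$-reduct of every model of $\eta$ is an $H$-sum;
- **(E2)** for each $m\ge1$, every finite $H$-sum with $m$ copies of $H$ and sufficiently many blank points expands to a model of $\eta$.

The enumerations do not matter, because $\mathcal{UGF}_1$ can say that one relation is a permutation of another.

Let $\mathrm{cov}_H$ be the sentence of $\mathcal{UGC}_1$ which says that the $P_v$ are pairwise disjoint and that, for each edge $e=(v_1,\dots,v_k)$:

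- $R_e\subseteq P_{v_1}\times\dots\times P_{v_k}$;
- every element of $P_{v_i}$ is the $i$-th entry of exactly one tuple of $R_e$.

In a model of $\mathrm{cov}_H$, a homomorphic image of $H$ is a copy of $H$ and forms a whole component of the $\sigma_H$-reduct. Moreover, every component other than a blank point meets every $P_v$ and contains a tuple of every $R_e$. So for (E1) it suffices to place every element of one $P_v$, or every tuple of one $R_e$, in a homomorphic image of $H$.

A *walk* in $H$ is a sequence $w=v_0e_1v_1\dots e_nv_n$ in which $v_{i-1}$ and $v_i$ are distinct members of $e_i$. For a unary symbol $C$, let $\langle w\rangle C(x)$ say that there are $x=b_0,b_1,\dots,b_n$ with $b_n\in C$ such that $b_{i-1}$ and $b_i$ occupy the positions of $v_{i-1}$ and $v_i$ in some tuple of $R_{e_i}$. By nesting, this is a formula of $\mathcal{UGF}_1$. In a model of $\mathrm{cov}_H$, following $w$ defines a bijection $P_{v_0}\to P_{v_n}$, and following the reversed walk defines its inverse.

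**Lemma 9.** (a) If $\mathcal L$ enforces $H$, then it enforces every connected subhypergraph of $H$ that has an edge.

(b) If $\mathcal L$ enforces $H_1$ and $H_2$, and they share an edge $e$ and no vertex outside $e$, then it enforces $H_1\cup H_2$.

*Proof.* (a) Use the same sentence and regard the omitted symbols as auxiliary. For (E2), complete the copies of the subhypergraph to copies of $H$ using blank points.

(b) Take $\mathrm{cov}_{H_1\cup H_2}\wedge\eta_1\wedge\eta_2$, where $\eta_i$ enforces $H_i$ and the auxiliary symbols are fresh and disjoint. Each tuple of $R_e$ lies in a copy of $H_1$ and in a copy of $H_2$, and together these form an image of $H_1\cup H_2$. This gives (E1). The $\sigma_{H_i}$-reduct of an $(H_1\cup H_2)$-sum is an $H_i$-sum with as many copies and at least as many blank points. This gives (E2). ∎

A *loose cycle* consists of $k\ge3$ cyclically ordered edges, where consecutive edges share exactly one vertex, these $k$ *junctions* are distinct, and all other pairs of edges are disjoint.

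**Lemma 10.** If $\mathcal L$ enforces a cyclic hypergraph, then it enforces a loose cycle with at least four edges.

*Proof.* We use Lemma 9 throughout. It is enough to enforce some loose cycle. Indeed, gluing two copies of a loose cycle with $k$ edges along one edge, and then discarding that edge, gives a loose cycle with $2k-2\ge4$ edges.

If any two edges of the given hypergraph share at most one vertex, then the edges on a shortest cycle of its incidence graph form a loose cycle.

Otherwise, take distinct edges $e,e'$ with $t=|e\cap e'|\ge2$ and $n=|e|\ge|e'|$. Then $t<n$. Let $K_t$ be the hypergraph consisting of two edges of size $n$ with $t$ common vertices. Gluing two copies of $\{e,e'\}$ along $e'$ and discarding $e'$ shows that $K_t$ is enforced.

Suppose $t>2$, and let $\{e_0,e_1\}$ be a copy of $K_t$. Obtain $S\subseteq e_1$ from $e_0\cap e_1$ by exchanging one vertex for a vertex of $e_1\setminus e_0$. Along $e_1$, glue on a copy $\{e_1,e_2\}$ of $K_t$ with $e_1\cap e_2=S$. Then $\{e_0,e_2\}$ is a copy of $K_{t-1}$. By induction, $K_2$ is enforced.

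Finally, choose three vertices in an edge of size $n$. Glue three copies of $K_2$ along this edge, with the three pairs of chosen vertices as overlaps. The three outer edges form a loose cycle. ∎

### 6.2 From a cycle to a grid

We use the theorem of Gurevich and Koryakov that the domino systems with a periodic tiling are recursively inseparable from those with no tiling of $\mathbb N^2$ (see [6, Section 3.1]).

**Proposition 1.** If $\mathcal L$ enforces a cyclic hypergraph, then its satisfiability and finite satisfiability problems are both undecidable.

*Proof.* Let $\eta$ enforce a loose cycle $H$ with at least four edges. Choose four junctions, call them *corners*, and name them $00,10,11,01$ in cyclic order. They cut $H$ into four sides. The sides from $0q$ to $1q$ are *horizontal* and those from $p0$ to $p1$ are *vertical*.

For $a,b\in\{0,1\}$, obtain $\eta^{ab}$ from $\eta$ by renaming as follows.

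- The four corner symbols $P_{pq}$ are kept.
- The other symbols of the horizontal sides get the superscript $a$.
- The other symbols of the vertical sides get the superscript $b$.
- The auxiliary symbols get the superscript $ab$.

Let $\eta^*$ be the conjunction of the four sentences $\eta^{ab}$.

In a model of $\eta^*$, following the horizontal side with superscript $a$ defines a map $h_a$ on $\bigcup_{p,q}P_{pq}$ that exchanges $P_{0q}$ and $P_{1q}$. Similarly we get maps $v_b$ that exchange $P_{p0}$ and $P_{p1}$. By (E1) for $\eta^{ab}$,
$$h_av_b=v_bh_a,$$
because both composites send a corner to the opposite corner of its copy of $H$.

Given a domino system $\mathcal D$, let $\theta_{\mathcal D}$ say the following.

- $P_{00}$ is nonempty, and every element of each $P_{pq}$ carries exactly one tile.
- For $x\in P_{pq}$, the tiles of $x$ and $h_p(x)$ match horizontally, and those of $x$ and $v_q(x)$ match vertically.

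Using the formulas $\langle w\rangle C$, we can write $\theta_{\mathcal D}$ in $\mathcal{UGF}_1$. Since $\eta^*$ is fixed, the sentence $\eta^*\wedge\theta_{\mathcal D}\in\mathcal L$ is computable from $\mathcal D$.

Suppose this sentence has a model, and take $c\in P_{00}$. Reading the indices of $h$, $v$ and $P$ modulo 2, put
$$g(i,j)=h_{i-1}\cdots h_1h_0\,v_{j-1}\cdots v_1v_0(c)\in P_{ij}.$$
Then $g(i+1,j)=h_i(g(i,j))$ and, by commutation, $g(i,j+1)=v_j(g(i,j))$. So the tiles of the elements $g(i,j)$ form a tiling of $\mathbb N^2$.

Conversely, a periodic tiling gives a tiling of a torus $\mathbb Z_{2n}\times\mathbb Z_{2n}$. Put $(i,j)$ into $P_{ij}$, again modulo 2. Join $(i,j)$ to $(i+1,j)$ by a fresh copy of the appropriate horizontal side with superscript $i\bmod2$. Join it to $(i,j+1)$ by a fresh copy of the appropriate vertical side with superscript $j\bmod2$.

For each $a,b$, the reduct to the corresponding copy of $\sigma_H$ is an $H$-sum. Its copies of $H$ are the squares whose lower left corner is congruent to $(a,b)$. Add sufficiently many blank points and apply (E2) four times. This gives a finite model of $\eta^*\wedge\theta_{\mathcal D}$.

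A decision procedure for either problem would therefore separate the two sets of domino systems. ∎

## 7 Maximality of $\mathcal{UGC}_1$

### 7.1 From a formula to an enforced cycle

A formula that forces a cycle is still far from enforcing a hypergraph. It may hold only at elements of infinite degree. It need not determine which cycle is present. It may also be unable to hold at many places in the same structure. The next three lemmas remove these obstacles in turn, and the first and third use interpolation. Throughout, $\mathcal L$ is a fragment that expresses all of $\mathcal{UGC}_1$.

**Lemma 11.** Suppose $\mathcal L$ has CIP. If some satisfiable formula of $\mathcal L$ forces a cycle, then so does some finitely satisfiable formula of $\mathcal L$.

*Proof.* Let $\varphi(x)$ be satisfiable and false at all $r$-acyclic elements. Let $\sigma$ be its vocabulary and $m$ the largest arity in $\sigma$. Take a fresh vocabulary $\epsilon=\{E_2,\dots,E_m\}$, with $E_k$ of arity $k$.

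Let $\iota$ say that every $\sigma$-edge of size $k$ has an enumeration in $E_k$. It is enough to take the conjunction of the $\mathcal{UGF}_1$-sentences
$$\forall x_1\dots x_k\,\Big(\alpha\wedge\bigwedge_{i<j}x_i\ne x_j\to E_k(x_1,\dots,x_k)\Big),$$
where $2\le k\le m$ and $\alpha$ ranges over the $\{x_1,\dots,x_k\}$-atoms of $\sigma$.

In a model of $\iota$, each $r$-ball over $\sigma$ is a subgraph of the corresponding $r$-ball over $\epsilon$. So by Lemma 5, with fresh unary symbols,
$$\varphi(x)\wedge\iota\ \models\ \neg\,\mathrm{tree}^\epsilon_r(x).$$
Let $\varphi'(x)$ be an interpolant. Its vocabulary is contained in $\epsilon$, and it forces a cycle by Lemma 5.

Take $\mathfrak A\models\varphi(a)$, and interpret each $E_k$ as the set of *all* $k$-tuples of distinct elements. Then $\iota$ holds, and hence so does $\varphi'(a)$. If $A$ is finite, we are done. Otherwise, note that under this interpretation $\varphi'$ is a formula of pure equality. Since it holds in an infinite set, it holds in every sufficiently large finite set. ∎

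**Lemma 12.** Suppose $\varphi(x)\in\mathcal L$ forces a cycle and has a finite model. Then there are a cyclic hypergraph $H$ and a sentence $\eta_0\in\mathcal L$ which satisfies (E1) and has a countable model with exactly one copy of $H$. If $\varphi$ is local, then $\eta_0$ also satisfies (E2).

*Proof.* Let $\varphi$ have vocabulary $\sigma$ and be false at all $r$-acyclic elements. Let $\delta$ say that every element lies in at most $d$ $\sigma$-edges, where $d$ is so large that $\varphi\wedge\delta$ is satisfiable. The $r$-balls in models of $\delta$ have bounded size. Choose a countable model $(\mathfrak A,a)$ of $\varphi\wedge\delta$ in which the $r$-ball around $a$ has *as many nodes as possible*. By the Löwenheim–Skolem theorem, no uncountable model has a larger one.

This ball is the incidence graph of a cyclic hypergraph $H$. For each edge $e$ of $H$, let $\alpha_e(\bar x)$ be a $\sigma$-atom that contains all of $\bar x$ and holds of the enumeration of $e$. Let $\eta_0$ express
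$$\delta\ \wedge\ \mathrm{cov}_H\ \wedge\ \bigwedge_e\forall\bar x\,\big(R_e(\bar x)\to\alpha_e(\bar x)\big)\ \wedge\ \forall x\,\big(P_a(x)\to\varphi(x)\big).$$
Marking $H$ inside $\mathfrak A$ gives a model with exactly one copy of $H$.

For (E1), let $\mathfrak B\models\eta_0$ and $b\in P_a$. Each node $z$ of the incidence graph of $H$ is reached from $a$ in at most $2r$ steps. Lift such a path to $\mathfrak B$, starting at $b$. It ends in an element of $P_z$ if $z$ is a vertex, and in a tuple of $R_z$ if $z$ is an edge.

Tuples of the relations $R_e$ span $\sigma$-edges, so this endpoint is a node of the $r$-ball around $b$ over $\sigma$. Different nodes $z$ give different endpoints, because the $P_v$ are disjoint. Since $b$ satisfies $\varphi\wedge\delta$, maximality implies that the ball has no other nodes.

In particular the ball contains exactly one element $b_v$ of each $P_v$, and $b_a=b$. For each $e$, it contains the edge spanned by a tuple of $R_e$, and therefore all entries of this tuple. These entries must be the elements $b_v$ with $v\in e$. So $v\mapsto b_v$ is a homomorphism, which proves (E1).

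If $\varphi$ is local, restrict $\mathfrak A$ to a sufficiently large neighbourhood of $a$. This is finite because of $\delta$. Any disjoint union of marked copies of it and of isolated points satisfies $\eta_0$, which proves (E2). ∎

**Lemma 13.** Suppose $\mathcal L$ is regular and has CIP. If $\eta_0\in\mathcal L$ satisfies (E1) for $H$ and has a countable model with exactly one copy of $H$, then $\mathcal L$ enforces $H$.

*Proof.* Let $\eta_0'$ be $\eta_0$ with all symbols replaced by fresh primed ones. Let $U$ and $C$ be fresh unary symbols. Let $H$ have $n$ vertices, fix one of them, $v$, and let $W$ be the set of closed walks at $v$ with at most $2n$ steps. Put
$$\begin{aligned}
\xi(x)&=(\eta_0')^U\wedge U(x)\wedge P_v'(x)\wedge\bigwedge_e\forall\bar x\,\big(R_e'(\bar x)\to R_e(\bar x)\big),\\
\zeta(x)&=C(x)\to\bigwedge_{w\in W}\langle w\rangle C(x).
\end{aligned}$$
An element satisfying $\xi$ lies in a primed copy of $H$ whose tuples also belong to the relations $R_e$. Each walk of $W$ can be followed inside this copy and returns to its start. Hence $\xi\models\zeta$.

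Let $\beta(x)$ be an interpolant. It mentions only the symbols $R_e$. We claim that
$$\eta=\mathrm{cov}_H\wedge\forall x\,\big(P_v(x)\to\beta(x)\big)$$
enforces $H$.

For (E1), let $\mathfrak B\models\eta$ and $b\in P_v$. Interpreting $C$ as $\{b\}$ and using $\beta\models\zeta$, we see that every walk in $W$ fixes $b$. For each vertex $u$, choose a walk $w_u$ from $v$ to $u$ with fewer than $n$ steps, and let $b_u$ be the image of $b$ under it.

Let $u,u'$ be distinct members of an edge $e$. Following $w_u$, then $e$, and then $w_{u'}$ backwards is a walk in $W$. Since it fixes $b$, the tuple of $R_e$ containing $b_u$ also contains $b_{u'}$. Thus $u\mapsto b_u$ is a homomorphism whose image contains $b$.

For (E2), first let $\mathfrak B$ be the $H$-sum with $m$ copies and countably infinitely many blank points, and let $b\in P_v$. Inject the given model of $\eta_0$ into $B$, sending its copy of $H$ to the copy through $b$ and its other elements to blank points. Let $U$ be the image, and transfer the relations of that model to the primed symbols. This expansion satisfies $\xi(b)$, so $\mathfrak B\models\beta(b)$.

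As $b$ was arbitrary, $\mathfrak B\models\eta$. By compactness and the Löwenheim–Skolem theorem, $\eta$ also holds in the $H$-sums with $m$ copies and a sufficiently large finite number of blank points. ∎

### 7.2 The main theorem

**Theorem 4.** Let $\mathcal L$ be a regular fragment with keys and CIP whose satisfiability problem or finite satisfiability problem is decidable. Then $\mathcal L$ expresses all of $\mathcal{UGC}_1$, and the following hold.

1. Every satisfiable formula $\varphi(x)\in\mathcal L$ holds at some element whose component in the incidence graph is a tree.
2. Every formula of $\mathcal L$ is equivalent to a Boolean combination of $\mathcal{UGC}_1$-formulas and sentences of $\mathcal L$. Hence $\mathcal L$ and $\mathcal{UGC}_1$ define the same sets in every structure.
3. Every local formula of $\mathcal L$ is equivalent to a formula of $\mathcal{UGC}_1$. Hence, if $\mathcal L$ is generated by its local formulas under Boolean operations and $\exists x$, then it has exactly the expressive power of $\mathcal{UGC}_1$.

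*Proof.* By Theorem 2, $\mathcal L$ expresses $\mathcal{UGC}_1$. By Lemmas 11–13 and Proposition 1,
$$\text{no satisfiable formula of $\mathcal L$ forces a cycle.}\tag{$*$}$$

Item 1 follows from $(*)$ by compactness, since $r$-acyclicity is first-order.

For item 3, let $\chi\in\mathcal L$ be local and take $\theta$ from Lemma 4. The formula $\neg(\chi\leftrightarrow\theta)$ forces a cycle, so it is unsatisfiable by $(*)$.

For item 2, let $\varphi(x)\in\mathcal L$ have vocabulary $\sigma$. Apply Gaifman's theorem to $\varphi$, and Lemma 4 to each resulting local formula. This gives a number $r$ and a finite set $\Phi$ of connected formulas such that $r$-acyclic elements *of the same structure* agree on $\varphi$ whenever they have the same $\Phi$-type.

We claim that this holds without acyclicity. Otherwise, for some $\Phi$-type $t$, the formula
$$t(x)\wedge\neg\varphi(x)\wedge\exists x\,(t\wedge\varphi)$$
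is satisfiable. By $(*)$ it holds at some $r$-acyclic element. By Lemma 5, the formula
$$t(x)\wedge\varphi(x)\wedge\exists x\,(t\wedge\neg\varphi\wedge\mathrm{tree}^\sigma_r)$$
is then satisfiable, and by $(*)$ it too holds at some $r$-acyclic element. We now have two $r$-acyclic elements of type $t$ in one structure that disagree on $\varphi$, a contradiction.

Therefore $\varphi(x)$ is equivalent to $\bigvee_t\big(t(x)\wedge\exists x\,(t\wedge\varphi)\big)$, where $t$ ranges over the $\Phi$-types. ∎

By Theorems 1 and 3, $\mathcal{UGC}_1$ itself satisfies the hypotheses. We now show that the sentences in item 2 cannot be omitted.

**Proposition 2.** There is a regular fragment with keys, CIP and decidable satisfiability that contains a sentence not expressible in $\mathcal{UGC}_1$.

*Proof.* Take a finite structure $\mathfrak F$ and a formula $\theta_c\in\mathcal{UGC}_1$ for each $c\in F$. The associated *pattern sentence* says that there is an immersion $h$ of $\mathfrak F$, over the vocabulary of $\mathfrak F$, such that each $h(c)$ satisfies $\theta_c$. It is first-order.

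Let $\mathcal L$ be the fragment generated by $\mathcal{UGC}_1$ and the pattern sentences. It has keys, and it is regular because we can replace $\theta_c$ by $U\wedge\theta_c^U$. Each of its formulas is equivalent to a Boolean combination of $\mathcal{UGC}_1$-formulas and pattern sentences. The pattern sentence of a directed triangle holds in the triangle but not in the two-way infinite path that covers it. By Lemma 2 it is not expressible in $\mathcal{UGC}_1$.

Immersions compose, so a pattern sentence true in a covering of $\mathfrak A$ is true in $\mathfrak A$.

For CIP, repeat the proof of Theorem 1, where now $\mathfrak A$ and $\mathfrak B$ also agree on pattern sentences over $\rho$. By saturation, every finite substructure of $\mathfrak A$ has a $\rho$-immersion into $\mathfrak B$ whose graph lies in $Z$. Pull back along it the $\tau$-1-types, and the $\tau$-tables of the $\rho$-edges. This makes the substructure a finite partial amalgam, so it occurs in the amalgam $\mathfrak U$ of Lemma 6. Thus $\mathfrak U$ and $\mathfrak A$ satisfy the same pattern sentences over $\sigma$. The same holds for $\mathfrak B$ and $\tau$, and the proof concludes as before.

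For decidability, let $\mathfrak A$ be a countable model of a sentence $\varphi\in\mathcal L$. Choose a substructure with at most $|\varphi|$ elements containing a witness for each pattern sentence of $\varphi$ that is true in $\mathfrak A$. Add one isolated copy of every element of $A$. Then repeatedly attach to each element fresh copies of the edges it is missing.

The result covers $\mathfrak A$ and agrees with it on the pattern sentences of $\varphi$, so it satisfies $\varphi$. Its treewidth is at most $2|\varphi|$. First-order satisfiability over countable structures of a given treewidth is decidable [11]. ∎

### 7.3 A characterisation of $\mathcal{UGF}_1$

For local guarded formulas, interpolation is not needed as a hypothesis.

**Theorem 5.** Let $\chi(x)$ be a local formula of $\mathcal{GF}$, and let $\mathcal L_\chi$ be the least fragment containing $\chi$ and all keys. If $\chi$ is equivalent to a formula of $\mathcal{UGF}_1$, then the satisfiability and finite satisfiability problems of $\mathcal L_\chi$ are NExpTime-complete. Otherwise both are undecidable.

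*Proof.* The first claim follows from Theorem 3 and the lower bound for $\mathcal{UGF}_1$.

Suppose that one of the two problems is decidable. By Lemma 7 it stays decidable when $\mathcal{UGC}_1$ is added to $\mathcal L_\chi$. Take $\theta$ from Lemma 4. The formula $\neg(\chi\leftrightarrow\theta)$ is local and forces a cycle. By Lemma 12 and Proposition 1 it has no finite model. So $\chi$ and $\theta$ agree on finite structures, and it remains to remove the counting from $\theta$.

Let $N$ exceed all numbers in $\theta$. Given a finite structure $\mathfrak A$, define $\mathfrak A'$ on $A\times\{1,\dots,N\}$ as follows. A tuple $((a_1,i_1),\dots,(a_k,i_k))$ belongs to $R$ if $\bar a\in R^{\mathfrak A}$, and $a_j=a_l$ implies $i_j=i_l$. The restrictions of the projection to guarded sets form a guarded bisimulation. So $\chi$ has the same value at $(a,i)$ as at $a$ [2].

Obtain $\theta^\circ\in\mathcal{UGF}_1$ from $\theta$ by recursively replacing each $\exists^{\ge n}\bar y\,\gamma(x,\bar y)$ with $n\ge2$ by $\exists\bar y\,(\gamma\wedge\bigvee_j y_j\ne x)$. Consider a tuple that starts with $a$ and satisfies a guard. It has exactly one lift starting with $(a,i)$ if it is constant, and at least $N$ otherwise. By induction, $\mathfrak A'\models\theta((a,i))$ if and only if $\mathfrak A\models\theta^\circ(a)$.

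Thus $\chi$ and $\theta^\circ$ agree on finite structures. Both are guarded, so they are equivalent by the finite model property of $\mathcal{GF}$ [13]. ∎

**Example.** The formula $\exists y\,(S(x,y)\wedge\exists z\,R(x,y,z))$ is local and belongs to the uniform guarded fragment of [17]. It holds at $a$ in the structure with facts $R(a,b,c)$ and $S(a,b)$. It holds nowhere in the covering with facts
$$R(a_1,b_1,c_1),\quad R(a_2,b_2,c_2),\quad S(a_1,b_2),\quad S(a_2,b_1).$$
So it is not expressible in $\mathcal{UGF}_1$, and the uniform guarded fragment with keys is undecidable. The equivalent formula $\exists yz\,(R(x,y,z)\wedge S(x,y))$ is one-dimensional, so the same holds for the one-dimensional guarded fragment.

## 8 Conclusions

Among regular fragments with keys and CIP, the logic $\mathcal{UGC}_1$ is the least one and, up to sentences, the only decidable one. None of the proofs increases the maximal arity. The results other than the complexity lower bounds therefore also hold when all arities are bounded by a fixed $m\ge2$. For $m=2$ they characterise the guarded two-variable fragment with counting.

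We leave two questions open. The first is whether interpolation for sentences suffices in Theorem 4. Lemma 13 quantifies universally over the free variable of an interpolant, and we do not see how to avoid this. The second is to describe the sentences that a fragment satisfying the hypotheses of Theorem 4 can contain, and to decide whether there is a greatest such fragment.

## References

1. A. Amarilli, M. Benedikt. Combining existential rules and description logics. IJCAI 2015. Extended version: arXiv:1505.00326.
2. H. Andréka, J. van Benthem, I. Németi. Modal languages and bounded fragments of predicate logic. *J. Philos. Logic* 27, 1998.
3. V. Bárány, M. Benedikt, B. ten Cate. Some model theory of guarded negation. *J. Symb. Logic* 83, 2018.
4. B. Bednarczyk, R. Jaakkola. Towards a model theory of ordered logics: expressivity and interpolation. MFCS 2022.
5. J. van Benthem, B. ten Cate, J. Väänänen. Lindström theorems for fragments of first-order logic. *Log. Methods Comput. Sci.* 5(3), 2009.
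6. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
7. D. Calvanese, G. De Giacomo, M. Lenzerini. On the decidability of query containment under constraints. PODS 1998.
8. B. ten Cate. Interpolation for extended modal languages. *J. Symb. Logic* 70, 2005.
9. B. ten Cate, J. Comer. Craig interpolation for decidable first-order fragments. *Log. Methods Comput. Sci.* 21(3), 2025.
10. C. C. Chang, H. J. Keisler. *Model Theory*, 3rd ed. North-Holland, 1990.
11. B. Courcelle. The monadic second-order logic of graphs II: infinite graphs of bounded width. *Math. Systems Theory* 21, 1989.
12. H. Gaifman. On local and non-local properties. Logic Colloquium '81, North-Holland, 1982.
13. E. Grädel. On the restraining power of guards. *J. Symb. Logic* 64, 1999.
14. L. Hella, A. Kuusisto. One-dimensional fragment of first-order logic. Advances in Modal Logic 10, 2014.
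15. E. Hoogland, M. Marx. Interpolation and definability in guarded fragments. *Studia Logica* 70, 2002.
16. J. Iso-Tuisku, A. Kuusisto. Description logics as polyadic modal logics. arXiv:2108.08838, 2021.
17. R. Jaakkola. Uniform guarded fragments. FoSSaCS 2022. arXiv:2110.03821.
18. E. Kieroński. One-dimensional guarded fragments. MFCS 2019.
19. E. Kieroński, A. Kuusisto. Complexity and expressivity of uniform one-dimensional fragment with equality. MFCS 2014.
20. I. Pratt-Hartmann. Complexity of the guarded two-variable fragment with counting quantifiers. *J. Logic Comput.* 17, 2007.
21. M. Y. Vardi. Why is modal logic so robustly decidable? In *Descriptive Complexity and Finite Models*, AMS, 1997.
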